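# The Cost of Refutation Characterizes Learning from Language Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from language feedback must maximize a reward it never sees. Xu et al. (2025) bounded its regret by the transfer eluder dimension, observed that this dimension is not a lower bound, and asked for a measure that is. We introduce the *refutation cost*: the regret that a fixed sequence of actions pays under a hypothesis before the feedback rules that hypothesis out. For every finite problem, this cost equals, up to logarithmic factors, the minimax regret of an agent that is told the feedback mapping. A sequential version does the same for an agent that has only the verifier. Both statements allow the feedback to be perturbed by one unit of total variation over the whole horizon. They need no structural or growth condition, and their factors do not depend on the number of actions or messages. We also prove versions without the perturbation and show that it cannot be dropped in general. Finally, we determine the worst-case price of not knowing the feedback mapping, which can raise regret from polylogarithmic to order $\sqrt T$.

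## 1. Introduction

Language agents are often corrected in words. A remark such as "step three divides by zero" may eliminate most candidate solutions while saying little about any of their scores. The difficulty of such a task should depend on what the feedback rules out, and on what the agent must risk to obtain it.

Xu et al. (2025) formalized this setting as Learning from Language Feedback (LLF). Their algorithm has regret $\widetilde O(T^{3/4}\sqrt{\dim_{TE}})$, where $\dim_{TE}$ is the transfer eluder dimension. This dimension can be unbounded on problems that are solved in one step, and they left open how to refine it into a lower bound. The existing theory of interactive decision making does not supply the answer, because its tight regret bounds rely on observed rewards. We make three contributions.

**First, we characterize minimax regret in LLF.** We prove upper and lower bounds that match up to logarithms of the horizon and of the number of hypotheses (Theorems 1 and 2). They hold at every horizon and cover every rate from constant to linear. The known-mapping case is stochastic partial monitoring with arbitrarily many actions, for which we know of no earlier characterization of this precision.

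**Second, we give an algorithm that attains the bounds.** `FARE` combines a forecaster with a planner that faces no noise. When the mapping is known, the planner follows non-adaptive schedules and replaces its schedule only logarithmically many times.

**Third, we determine how much weaker a verifier is than a feedback model.** Up to logarithms, the regret with a verifier is at most the geometric mean of $T$ and the regret with a known mapping. This bound is attained (Theorem 3).

## 2. Learning from Language Feedback

### 2.1 Formal Setup

Let $\mathcal A$, $\mathcal O$ and $\mathcal H$ be finite sets of actions, messages and hypotheses, and let $N=|\mathcal H|$. Each hypothesis $\eta$ has a known reward function $r_\eta:\mathcal A\to[0,1]$, with gaps $g_\eta(a)=\max_b r_\eta(b)-r_\eta(a)$. In round $t$ the agent plays $A_t$ and observes only a message $O_t$. Its regret under the true hypothesis $\eta^*$ is $\mathbb E\sum_{t=1}^T g_{\eta^*}(A_t)$.

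### 2.2 Verifiers and Environments

We describe what the agent knows about feedback by nonempty closed convex *cells* $\mathcal P_\eta(a)\subseteq\Delta(\mathcal O)$. For a verifier loss $\ell$, the unbiased-feedback assumption of Xu et al. corresponds to

$$\mathcal P_\eta(a)=\{P:\ \mathbb E_{O\sim P}\,\ell(a,O,\eta)\le \mathbb E_{O\sim P}\,\ell(a,O,\eta')\ \text{ for all }\eta'\in\mathcal H\}.\tag{1}$$

Self-consistent verifiers, approximate verifiers and verifiers with known margins give other convex cells. Our results hold for all of them.

A *feedback mapping* $f$ selects a law $f_\eta(a)\in\mathcal P_\eta(a)$ for every $\eta$ and $a$. An environment draws $O_t$ from a law $F_t$, which may depend on the history, on $A_t$ and on private randomness. We consider two kinds.

- An **exact** environment has $F_t=f_{\eta^*}(A_t)$ for a feedback mapping $f$. This is the model of Xu et al.
- A **perturbed** environment satisfies $\sum_{t\le T}\min_{P\in\mathcal P_{\eta^*}(A_t)}\mathrm{TV}(F_t,P)\le1$ on every history. Thus it may move freely within the cells, and may leave them by a total of one.

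Let $R_T$ be the minimax regret over all hypotheses and perturbed environments. We append $[f]$ to a quantity when each cell is replaced by $\{f_\eta(a)\}$. Then $M_T=\sup_f R_T[f]$ is the minimax regret of an agent that is told the mapping. We write $R_T^0$ and $M_T^0$ for the same quantities over exact environments. Of these four, $M_T^0$ is the smallest and $R_T$ is the largest.

### 2.3 Measuring Evidence in Feedback

Let $D(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}=\frac12\|\sqrt P-\sqrt Q\|_2^2$ be the squared Hellinger distance. It is jointly convex, subadditive over products and at most $\mathrm{TV}$, and its square root is a metric. The *evidence* that a law $Q$ at action $a$ gives against $\eta$ is

$$h_\eta(a,Q)=\min_{P\in\mathcal P_\eta(a)}D(P,Q).$$

This is a convex function of $Q$.

## 3. Learnability

### 3.1 Refutation Cost

**Definition 1.** Given actions and laws $(a_1,Q_1),\dots,(a_T,Q_T)$, a hypothesis $\eta$ is *unrefuted* in round $t$ if $\sum_{s<t}h_\eta(a_s,Q_s)<1$. Its cost is

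$$\mathrm{cost}_\eta=\sum_{t=1}^T g_\eta(a_t)\,\mathbf 1\{\eta\text{ is unrefuted in round }t\}.$$

**Definition 2 (Refutation cost).** A *reference* is any map $q:\mathcal A\to\Delta(\mathcal O)$. Taking $Q_t=q(a_t)$, define

$$C_T=\sup_q\ \max_{\mu\in\Delta(\mathcal H)}\ \min_{a_1,\dots,a_T}\ \mathbb E_{\eta\sim\mu}[\mathrm{cost}_\eta].$$

No observation or adaptive policy appears in this definition. Like the transfer eluder dimension, it follows the hypotheses that accumulate little evidence along a sequence of actions. It differs by taking the cheapest sequence, by charging regret in place of reward disagreement, and by measuring evidence in Hellinger distance.

We call a sequence of actions a *schedule*. By the minimax theorem, $C_T$ is the least number such that every reference admits a random schedule with expected cost at most $C_T$ under every hypothesis.

**Definition 3 (Sequential refutation cost).** A *critic* announces a law $Q_t$ as a function of $a_1,\dots,a_t$. A *planner* chooses $a_t$, possibly at random, after seeing $Q_1,\dots,Q_{t-1}$. Define

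$$G_T=\inf_{\text{planner}}\ \sup_{\eta,\ \text{critic}}\ \mathbb E[\mathrm{cost}_\eta].$$

A reference is a special critic, so $C_T\le G_T$. Both quantities are nondecreasing in $T$. Throughout, let

$$L=8+\lceil2\ln T\rceil,\qquad k=19+\lceil4\ln(NT)\rceil,\qquad J=1+\log_{4/3}N.$$

**Theorem 1.** *For every LLF problem and every horizon $T$,*

$$\frac{C_T}{140L}-1\ \le\ M_T\ \le\ 27Jk\,C_T+1,$$

$$\frac{G_T}{140L}-1\ \le\ R_T\ \le\ k\,G_T+1.$$

Because rewards are hidden, we may rescale them separately for each hypothesis. The theorem therefore also describes all achievable trade-offs between hypotheses.

**Corollary 1.** *Suppose the cells are singletons. For $b:\mathcal H\to[1,\infty)$, let $C_T^b$ be the refutation cost for the rewards $r_\eta/b(\eta)$. If some agent has regret at most $b(\eta)$ in every perturbed environment for every $\eta$, then $C_T^b\le280L$. Conversely, one agent has regret at most $(27JkC_T^b+1)\,b(\eta)$ for all $\eta$ simultaneously.*

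### 3.2 Earlier Measures Miss the Regret by Polynomial Factors

The calculations for all examples are in Appendix C.

**Example 1 (Advice).** Suppose every message names an optimal action. This is the problem on which Xu et al. found that $\dim_{TE}$ can be unbounded. Here $C_T\le G_T\le3$.

With observed rewards, regret is governed by the decision-estimation coefficient (DEC) of Foster et al. (2021; 2023a). In our notation, its constrained and offset forms are

$$\mathrm{dec}^c(t)=\sup_q\inf_{p\in\Delta(\mathcal A)}\max_\eta\{\mathbb E_p\,g_\eta(a):\ \mathbb E_p\,h_\eta(a,q(a))\le1/t\},$$

$$\mathrm{dec}^o(\gamma)=\sup_q\inf_{p\in\Delta(\mathcal A)}\max_\eta\mathbb E_p[g_\eta(a)-\gamma h_\eta(a,q(a))],$$

where an empty maximum is zero.

**Example 2 (Guess or hedge).** Let $T\ge16$ and $\epsilon=T^{-1/2}$. There are two hypotheses, and the mapping is known. Guessing a hypothesis has reward one if correct and zero otherwise. A third action, hedging, has reward $1-\epsilon$. An *informative* action names the truth with probability $\epsilon$, and all other feedback is blank.

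- If only the guesses are informative, then $C_T$ and $M_T^0$ are $\Omega(\sqrt T)$. Yet $t\cdot\mathrm{dec}^c(t)\le8$ for all $t$.
- If only hedging is informative, then $C_T$ and $M_T^0$ are $O(1)$. Yet $T\,\mathrm{dec}^o(\gamma)+4\gamma\ge\sqrt T$ for all $\gamma\ge0$. Adding a mixture reference to the class, as Foster et al. (2023a) do, also makes $\max_{t\le T}t\cdot\mathrm{dec}^c(t)\ge\sqrt T/4$.

### 3.3 Exact Feedback

The upper bounds of Theorem 1 apply to exact environments as they stand. The next theorem supplies lower bounds for them.

For its last part, let $C_{T,\delta}$ be the least $B$ such that every reference admits a random schedule with $\mathbb P(\mathrm{cost}_\eta>B)\le\delta$ for all $\eta$. Let $M^0_{T,\delta}$ be the least $B$ such that an agent told the mapping can ensure $\mathbb P(\sum_tg_{\eta^*}(A_t)>B)\le\delta$ in every exact environment.

**Theorem 2.** *For every LLF problem, every $T$ and every $\delta\in(0,1)$:*

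*(a)* $C_T\le3L^2|\mathcal O|\,(8M_T^0+1)$.

*(b)* $G_T\le32|\mathcal A|^3M_T^0$.

*(c)* $C_T\le8\sqrt{TM_T^0}+4$.

*(d)* $C_{T,4\delta}\le\lceil2/\delta\rceil M^0_{T,\delta}$ *and* $M^0_{T,\,J\delta+1/T}\le27Jk\,C_{T,\delta}$.

By (a), $C_T$ characterizes $M_T^0$ for bounded alphabets, such as ratings or preferences, with any number of actions. By (b), all four minimax regrets agree with $C_T$ up to logarithms when the number of actions is bounded, for any verifier. Part (d) characterizes regret quantiles with neither restriction, at the cost of a factor $O(1/\delta)$ and a logarithmic change in $\delta$.

**Example 3 (The perturbation is needed).** Let $\mathcal H=\mathcal O=[n]$ with $n\ge2$, and let $T=n^2$. Action $j\in[n]$ has reward $\mathbf 1\{j\ne\eta\}$ and gives no information. One more action has reward zero and returns a uniform element of $[n]\setminus\{\eta\}$. Then $M_T^0\le1$ and $C_T\ge n$. So (a) is tight up to logarithms and (c) is tight up to constants.

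### 3.4 A Verifier Can Be Much Weaker Than a Feedback Model

**Theorem 3.**

*(a) Suppose there are a feedback mapping $f$ and randomized maps $\sigma_a:\mathcal O\to\mathcal O$ such that, for all $\eta$ and $a$, the map $\sigma_a$ carries every law in $\mathcal P_\eta(a)$ to $f_\eta(a)$. Then $R_T=M_T$ and $R_T^0=M_T^0$.*

*(b) For every problem, $R_T\le2\sqrt{(k+1)TC_T}+k+1$.*

*(c) For every $n\ge10$ and $T=n^2$, there is a problem with cells of the form (1) and $N\le2T$ such that $C_T\le8$ and $R_T^0\ge\sqrt T/8$.*

Part (a) applies when the hypothesis determines what a message means and only its wording is unknown. There $\sigma_a$ replaces each message by a fixed synonym, and $C_T$ also characterizes the agent that has only a verifier. In part (c), being told the mapping lowers the regret to $O(\log^2T)$. Hence $G_T$ cannot be replaced by $C_T$ in Theorem 1.

## 4. The `FARE` Algorithm

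`FARE` (Forecast And REfute) turns noisy messages into the laws that a planner expects to see. Let $U$ be uniform on $\mathcal O$, and define the smoothed cells $\widetilde{\mathcal P}_\eta(a)=(1-\frac1T)\mathcal P_\eta(a)+\frac1TU$.

> **Algorithm 1: `FARE`**
>
> Set $w_\eta=1/N$ for all $\eta$. Repeat until $T$ rounds have been played:
>
> 1. Receive an action $a$ from the planner.
> 2. For each of the next $k$ rounds:
>    - Choose laws $P_\eta\in\widetilde{\mathcal P}_\eta(a)$ to maximize $\|u\|_2$, where $u=\sum_\eta w_\eta\sqrt{P_\eta}$.
>    - Forecast $\widehat Q=u^2/\|u\|_2^2$, play $a$, and observe $O$.
>    - Multiply each $w_\eta$ by $\frac12\Big(1+\sqrt{P_\eta(O)/\widehat Q(O)}\Big)$.
> 3. Announce the average of the $k$ forecasts to the planner.

With only a verifier, we use a planner that approaches the value $G_T$. With a known mapping, we use the following one.

> **Algorithm 2: Median planner**
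>
> 1. Let $\mathcal V$ be the set of unrefuted hypotheses. If it is empty, play arbitrarily from now on.
> 2. For each $a$, let $q(a)$ be a law $Q$ that minimizes the $\lceil|\mathcal V|/2\rceil$-th smallest of the numbers $h_\eta(a,Q)$, $\eta\in\mathcal V$.
> 3. Draw an optimal random schedule for $q$ and follow it, repeating each entry 27 times.
> 4. As soon as fewer than $\frac34|\mathcal V|$ hypotheses are unrefuted, return to step 1.

### 4.1 Analysis

Theorem 1 follows from three propositions, which are proved in Appendix A.

**Proposition 1.** *If a planner has expected cost at most $v$ for every hypothesis and critic, then `FARE` has regret at most $kv+1$ in every perturbed environment.*

**Proposition 2.** *If the cells are singletons, the median planner has expected cost at most $27JC_T$ for every hypothesis and critic.*

**Proposition 3.** *For every problem, $G_T\le14L(10R_T+1)$.*

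*Proof of Theorem 1.* Propositions 1 and 3 give the bounds on $R_T$.

For a reference $q$, let $f^q_\eta(a)$ be a point of $\mathcal P_\eta(a)$ nearest to $q(a)$ in $D$. Shrinking the cells to singletons can only increase evidence, and shrinking them to $f^q$ leaves the evidence under $q$ unchanged. Hence $C_T=\sup_fC_T[f]$. For each $f$, the propositions give

$$C_T[f]\le G_T[f]\le14L(10R_T[f]+1),\qquad R_T[f]\le27Jk\,C_T[f]+1.$$

Taking suprema over $f$ gives the bounds on $M_T$. ∎

## 5. Related Work

We use the model of Xu et al. (2025), whose dimension extends that of Russo and Van Roy (2013).

The closest general theory is that of the DEC. Foster et al. (2023a) obtain nearly matching regret bounds with observed rewards, under a growth condition. For hidden rewards, Foster et al. (2023b) bound the sample complexity with a polynomial gap, and show that measures built from pairwise divergences cannot close it. Example 3 is an obstruction of the same kind. Theorem 1 shows that, for regret, one unit of corruption removes it; such corruption budgets go back to Lykouris et al. (2018). Quantile lower bounds appear in Chen et al. (2024).

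Convex sets of feedback laws are studied by Chen and Rakhlin (2025) and by Appel and Kosoy (2025). Our forecaster is a variant of the latter's robust universal estimator, with bets damped to tolerate perturbation. The proof of Theorem 3(b) uses the estimation-to-decisions principle of Foster et al. (2021).

In partial monitoring, Bartók et al. (2014) classify finite games, and Lattimore (2022) identifies the growth exponent of adversarial regret for a fixed finite action set. These results allow game-dependent factors, whereas the factors in Theorem 1 depend only on $\log N$ and $\log T$. The Bellman bounds of Y. Xu (2026) match under additional calibration and growth conditions.

Planning against a majority answer, and replanning when many hypotheses disappear, is the idea behind the extended teaching dimension in noiseless query learning (Hegedüs, 1995; Balcázar et al., 2007; Hanneke, 2006). Proposition 2 carries it to noisy feedback and hidden costs, using the metric median of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). Charging an element until it is covered is the objective of min-sum set cover (Feige et al., 2004). Theorem 3(c) uses the gap between certificates and decision trees for search problems (Lovász et al., 1995).

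## 6. Conclusion

Up to logarithmic factors, the regret of learning from language feedback is the regret paid under a hypothesis before it is refuted. With a feedback model, this cost can be evaluated on non-adaptive schedules. With only a verifier, a sequential version is needed in general.

**Limitations and Open Questions.** For expected regret in exact environments with both many actions and many messages, our bounds match only polynomially. The same holds in exact environments for general verifiers with many actions. The quantity $G_T$ is the value of a game and is less explicit than $C_T$. The factor $\log N$ is the description length of a hypothesis and need not be small. Finally, we make no claim of computational efficiency, and it is open when good schedules can be found using only a language model that proposes hypotheses.

## References

- Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
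- Balcázar, J., Castro, J., Guijarro, D., Köbler, J. and Lindner, W. (2007). A general dimension for query learning. *JCSS*.
- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*
- Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments. arXiv:2501.14928.
- Feige, U., Lovász, L. and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*.
- Foster, D. J., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. J., Golowich, N. and Han, Y. (2023a). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
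- Foster, D. J., Foster, D. P., Golowich, N. and Rakhlin, A. (2023b). On the complexity of multi-agent decision making. arXiv:2305.00684.
- Hanneke, S. (2006). The cost complexity of interactive learning. Manuscript.
- Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- Lovász, L., Naor, M., Newman, I. and Wigderson, A. (1995). Search problems in the decision tree model. *SIAM J. Discrete Math.*
- Lykouris, T., Mirrokni, V. and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. *STOC*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
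- Xu, W., Nie, A., Zheng, R., Modi, A., Swaminathan, A. and Cheng, C.-A. (2025). Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341.
- Xu, Y. (2026). Bellman-sufficient information complexity. arXiv:2606.11171.

## Appendix A. Regret Analysis

### A.1 Proof Sketch

**Step 1: Rescale.** Repeating each action $m$ times multiplies both evidence and cost by $m$.

**Step 2: Remove the noise.** The forecasts accumulate less than $k$ evidence against the truth, so their block averages never refute it.

**Step 3: Remove adaptivity.** While three quarters of the hypotheses survive, the median reference stays close to every survivor.

**Step 4: Turn an agent into a planner.** A small perturbation keeps the likelihood ratio bounded below outside an event of probability $1/T$. This lets us transfer expectations, including those dominated by rare events.

### A.2 Complete Analysis

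Write $\mathrm{cost}^\theta_\eta$, $C_T(\theta)$ and $G_T(\theta)$ when the threshold $1$ in Definition 1 is replaced by $\theta$.

**Lemma 1 (Rescaling).** *For every integer $m\ge1$, we have $G_T(m\theta)\le mG_{\lceil T/m\rceil}(\theta)$ and $C_T(m\theta)\le mC_{\lceil T/m\rceil}(\theta)$.*

*Proof.* Play each action of a given planner $m$ times, and report to it the average of the $m$ announced laws. By convexity, the evidence it records for a block is at most $1/m$ of the actual evidence. So a hypothesis with actual evidence below $m\theta$ has recorded evidence below $\theta$. On every path, the actual cost is therefore at most $m$ times the recorded cost. The same argument applies to schedules. ∎

**Lemma 2 (Forecasting).** *Run the forecast and weight update of Algorithm 1 on any adaptively chosen actions in a perturbed environment. With probability at least $1-1/T$,*

$$\sum_{t\le T}h_{\eta^*}(A_t,\widehat Q_t)<k.$$

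*Proof.* Consider one round. All the $P_\eta$ and $\widehat Q$ have full support, so we may put $x_\eta=\sqrt{P_\eta/\widehat Q}$. For each message $o$,

$$\sum_\eta w_\eta x_\eta(o)=\|u\|_2\le\sum_\eta w_\eta.$$

Hence the total weight never increases, and $w_{\eta^*}\le1$ at all times.

We have $\|u\|_2=\max_Q\langle u,\sqrt Q\rangle$, and the maximum is attained at $\widehat Q$. So each $P_\eta$ maximizes $\sum_o\sqrt{P(o)\widehat Q(o)}$ over its smoothed cell. Put $d=D(P_{\eta^*},\widehat Q)$ and $x=x_{\eta^*}$. The first-order condition at $P_{\eta^*}$ gives

$$\mathbb E_P[1/x]\le\mathbb E_{P_{\eta^*}}[1/x]=1-d\qquad\text{for all }P\in\widetilde{\mathcal P}_{\eta^*}(A_t).$$

Let $\varepsilon_t$ be the total variation distance from $F_t$ to this smoothed cell. Then $\sum_t\varepsilon_t\le2$. Since $0\le2/(1+x)\le\min\{2,(1+1/x)/2\}$,

$$\mathbb E_{F_t}\frac2{1+x}\le1-\frac d2+2\varepsilon_t\le e^{-d/2+2\varepsilon_t}.$$

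Thus $w_{\eta^*}^{-1}\exp\big(\sum_t(d_t/2-2\varepsilon_t)\big)$ is a nonnegative supermartingale that starts at $N$. By Markov's inequality, $\sum_td_t\le2\ln(NT)+8$ with probability at least $1-1/T$.

Finally, $P_{\eta^*}$ is within $1/T$ of the original cell in $D$. The triangle inequality for $\sqrt D$ gives $h_{\eta^*}(A_t,\widehat Q_t)\le2d_t+2/T$. The sum is therefore at most $4\ln(NT)+18<k$. ∎

**Proof of Proposition 1.** Once the randomness of the environment is fixed, the announced averages are functions of the planner's actions. The planner thus faces a mixture of critics, and $\mathbb E\,\mathrm{cost}_{\eta^*}\le v$.

On the event of Lemma 2, convexity shows that the announced laws give total evidence below $1$ against $\eta^*$. Then $\eta^*$ is never refuted, so

$$\sum_{t\le T}g_{\eta^*}(A_t)\le k\,\mathrm{cost}_{\eta^*}.\tag{2}$$

The complementary event contributes at most $1$ to the regret. ∎

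**Proof of Proposition 2.** Call one pass through steps 1–4 an epoch. At most $J$ epochs have $\mathcal V\ne\emptyset$, and no cost is charged after them. Fix an epoch that starts in round $t_0$, and a round $t$ in it. Let $\mathcal W\subseteq\mathcal V$ be the set of hypotheses unrefuted in round $t$, so that $|\mathcal W|\ge\frac34|\mathcal V|$. We claim that

$$\sum_{s=t_0}^{t-1}h_\eta(a_s,q(a_s))<27\qquad\text{for every }\eta\in\mathcal W.\tag{3}$$

Fix $s$ in this range. Let $\rho$ be the minimum value in step 2 for the action $a_s$, and put

$$\alpha_s=\frac1{|\mathcal V|}\sum_{\eta'\in\mathcal W}h_{\eta'}(a_s,Q_s).$$

By the minimality of $\rho$, at least half of $\mathcal V$ has $h_{\eta'}(a_s,Q_s)\ge\rho$. At least $|\mathcal V|/4$ of these hypotheses lie in $\mathcal W$, so $\rho\le4\alpha_s$.

By the choice of $q$, at least half of $\mathcal V$ has $h_{\eta'}(a_s,q(a_s))\le\rho$. Again at least $|\mathcal V|/4$ of these lie in $\mathcal W$, so one of them, $\eta'$, also has $h_{\eta'}(a_s,Q_s)\le4\alpha_s$.

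Apply the triangle inequality for $\sqrt D$ along the four laws $f_\eta(a_s)$, $Q_s$, $f_{\eta'}(a_s)$, $q(a_s)$. After squaring,

$$h_\eta(a_s,q(a_s))\le3\big(h_\eta(a_s,Q_s)+8\alpha_s\big).$$

Every member of $\mathcal W$ is unrefuted in round $t$. Hence $\sum_sh_\eta(a_s,Q_s)<1$ and $\sum_s\alpha_s<1$, which proves (3).

By (3), the cost charged to any $\eta$ during the epoch is at most the $\mathrm{cost}^{27}_\eta$ of the repeated schedule under $q$. This is at most $27$ times the $\mathrm{cost}_\eta$ of the drawn schedule. The latter has conditional expectation at most $C_T$ at the start of the epoch. Summing over epochs completes the proof. ∎

**Lemma 3 (Likelihood ratios).** *Let $P_s$ and $Q_s$ be laws determined before $O_s\sim Q_s$ is drawn. Put*

$$h_s=D(P_s,Q_s),\qquad y_s=\max\Big\{\sqrt{P_s(O_s)/Q_s(O_s)},\ 1-\tfrac1L\Big\}.$$

*For each $t$, the event $B_t=\{\sum_{s<t}h_s<\frac1{14L}\text{ and }\prod_{s<t}y_s<e^{-1}\}$ has probability at most $1/T$.*

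*Proof.* Condition on the past and write $z=y_s-1$. Then $z\ge-1/L$, $\mathbb Ez\ge-h_s$ and $\mathbb Ez^2\le2h_s$. For $L\ge8$, the second derivative of $(1+z)^{-L}$ on this range is at most

$$L(L+1)(1-1/L)^{-L-2}\le\tfrac98\big(\tfrac87\big)^{10}L^2\le6L^2.$$

Taylor's theorem gives $\mathbb E\,y_s^{-L}\le1+Lh_s+6L^2h_s\le e^{7L^2h_s}$. So $\prod_{s<t}y_s^{-L}e^{-7L^2h_s}$ has mean at most one. On $B_t$ it exceeds $e^{L/2}\ge T$, and Markov's inequality applies. ∎

**Proof of Proposition 3.** Take an agent with regret at most $R$ in all perturbed environments. Define a planner that plays the agent's action $a_t$, draws $O_t\sim Q_t$, and gives $O_t$ to the agent. Fix $\eta$ and a critic, and put $\theta=1/(14L)$. Let $P_t$ be a point of $\mathcal P_\eta(a_t)$ nearest to $Q_t$, and use the notation of Lemma 3.

Define

$$\nu_t=\big((1-1/L)^2Q_t-P_t\big)_+,\qquad m_t=\sum_o\nu_t(o),\qquad P_t'=\frac{P_t+\nu_t}{1+m_t}.$$

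At any message with $\nu_t>0$ we have $\sqrt{Q_t}\le L(\sqrt{Q_t}-\sqrt{P_t})$, and therefore

$$\nu_t\le Q_t-P_t\le2\sqrt{Q_t}\big(\sqrt{Q_t}-\sqrt{P_t}\big)\le2L\big(\sqrt{Q_t}-\sqrt{P_t}\big)^2.$$

It follows that $\mathrm{TV}(P_t',P_t)\le m_t\le4Lh_t$.

Consider the environment that uses $P_t'$ when $\sum_{s\le t}h_s<\theta$ and $P_t$ otherwise. Its total perturbation is at most $4L\theta=2/7$, so it is a perturbed environment for $\eta$.

Take a history $(a_1,O_1,\dots,a_t)$ of the simulation that has $\sum_{s<t}h_s<\theta$ and lies outside $B_t$. Its probability in this environment, divided by its probability in the simulation, is

$$\prod_{s<t}\frac{y_s^2}{1+m_s}\ge e^{-2-2/7}\ge\frac1{10}.$$

Hence the expected charge to $\mathrm{cost}^\theta_\eta$ in round $t$ is at most $1/T$ plus ten times the agent's expected gap in round $t$ in this environment. Summing over $t$ gives $G_T(\theta)\le10R+1$. Now apply Lemma 1 with $m=14L$. ∎

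## Appendix B. Proofs of Theorems 2 and 3

We use a consequence of the triangle inequality in $\ell_2$. For any function $0\le Z\le z$,

$$\sqrt{\mathbb E_QZ}\le\sqrt{\mathbb E_PZ}+\sqrt{2zD(P,Q)}.\tag{4}$$

### B.1 Proof of Theorem 2

**(a)** Fix a reference $q$. Take an agent that is told $f^q$ and has regret at most $R$ in exact environments. Simulate it with $O_t\sim q(a_t)$. Form a schedule by writing down $a_t$ exactly $n_t=\lceil2L^2/q(a_t)(O_t)\rceil$ times for $t=1,\dots,T$, and keeping the first $T$ entries. Given the past and $a_t$, the mean of $n_t$ is at most $3L^2|\mathcal O|$.

Fix $\eta$, and use the notation of Lemma 3 with $P_s=f^q_\eta(a_s)$ and $Q_s=q(a_s)$. Block $t$ is charged only on the event $E_t=\{\sum_{s<t}n_sh_s<1\}$. On $E_t$ we have $\sum_{s<t}h_s<1/(2L^2)\le1/(14L)$. We also have, for each $s<t$,

$$\Big(\sqrt{P_s(O_s)}-\sqrt{Q_s(O_s)}\Big)^2\le2h_s<Q_s(O_s)/L^2.$$

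So $y_s^2=P_s(O_s)/Q_s(O_s)$ on $E_t$. Each history in $E_t\setminus B_t$ is therefore at least $e^{-2}\ge1/8$ times as likely in the exact environment as in the simulation. It follows that

$$\mathbb E\,\mathrm{cost}_\eta\le3L^2|\mathcal O|\sum_t\mathbb E[g_\eta(a_t)\mathbf 1_{E_t}]\le3L^2|\mathcal O|(8R+1).$$

**(b)** Let $K=|\mathcal A|$, $\theta=1/(8K)$ and $B>4KM_T^0$. Let $n(a)$ count the previous plays of $a$. The planner plays any $a$ such that $(n(a)+1)g_\eta(a)\le B$ for every $\eta$ that is unrefuted at threshold $\theta$. If such an action always exists, then $G_T(\theta)\le KB$. The claim then follows from Lemma 1 by letting $B$ decrease to $4KM_T^0$.

Suppose no such action exists in some round $t\le T$. Then each $a$ has an unrefuted $\eta_a$ with $(n(a)+1)g_{\eta_a}(a)>B$. Let $q(b)$ be the average of the laws announced so far at action $b$, chosen arbitrarily if $n(b)=0$. By convexity,

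$$\sum_bn(b)\,h_{\eta_a}(b,q(b))<\theta\qquad\text{for all }a.$$

Take an agent that is told $f^q$ and has exact regret below $B/(4K)$. For each $b$, draw in advance a stock of $n(b)$ independent messages. Run the agent until it first requests an action whose stock is empty, which happens by round $t$. If the stocks are drawn from $q$, some action $a$ is that request with probability at least $1/K$.

The laws of the stocks under $q$ and under $f^q_{\eta_a}$ are within $\theta$ in $D$. By (4), the same event has probability at least $1/(4K)$ under $f^q_{\eta_a}$. On this event the agent plays $a$ at least $n(a)+1$ times. Its regret under $\eta_a$ thus exceeds $B/(4K)$, a contradiction.

**(c)** Fix $q$ and an agent that is told $f^q$ and has exact regret at most $R$. Its first $n\le T$ actions under feedback from $q$ form a random schedule.

Fix $\eta$ and $\theta\le1$. Consider the hybrid environment that uses $q(a_t)$ when $\sum_{s\le t}h_\eta(a_s,q(a_s))<\theta$, and $f^q_\eta(a_t)$ otherwise. The variable $\mathrm{cost}^\theta_\eta$ has the same law under the hybrid as under $q$.

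Along every history, the one-round values of $D$ between the hybrid and the exact environment sum to less than $\theta$. So the two laws of the whole history are within $\theta$ in $D$. This follows by backward induction on the affinity $1-D$, using $(1-h)(1-(\theta'-h))\ge1-\theta'$ for $0\le h\le\theta'$.

Applying (4) with $Z=\mathrm{cost}^\theta_\eta\le n$ gives $C_n(\theta)\le2R+4n\theta$. Take $\theta=1/m$ and $n=\lceil T/m\rceil$. Lemma 1 yields

$$C_T\le2mM_T^0+4\lceil T/m\rceil.$$

Choose $m=\lceil\sqrt{T/M_T^0}\rceil$, or $m=T$ if $M_T^0=0$.

**(d)** For the first inequality, use the construction in (c) with an agent that attains $M^0_{T,\delta}$. Take $n=T$, $m=\lceil2/\delta\rceil$ and $\theta=1/m$. By (4),

$$\mathbb P(\mathrm{cost}^\theta_\eta>M^0_{T,\delta})\le(\sqrt\delta+\sqrt{2\theta})^2\le4\delta.$$

Now repeat each entry of the schedule $m$ times.

For the second inequality, let the median planner draw schedules that attain $C_{T,\delta}$. With probability at least $1-J\delta$, every drawn schedule has cost at most $C_{T,\delta}$ under $\eta^*$. Combine this with the pathwise bound in the proof of Proposition 2 and with (2). ∎

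### B.2 Proof of Theorem 3

**(a)** Apply $\sigma_{A_t}$ to each message and run an agent that is told $f$. Exact feedback becomes exact feedback from $f$. Randomized maps do not increase total variation, so perturbed feedback becomes perturbed feedback for $f$, with the raw messages treated as private to the environment. Hence $R_T\le R_T[f]\le M_T\le R_T$. The same chain holds for exact environments.

**(b)** Fix $n\le T$. In round $t$, let $q_t(a)$ be the forecast for action $a$ under the current weights. Draw an optimal random schedule of length $n$ for $q_t$, play a uniformly chosen entry, and update the weights. Every schedule satisfies

$$\sum_{s\le n}g_\eta(a_s)\le\mathrm{cost}_\eta+n\sum_{s\le n}h_\eta(a_s,q_t(a_s)),$$

because either $\eta$ is never refuted or the last term is at least $n$. Dividing by $n$ gives

$$\mathbb E\,g_{\eta^*}(A_t)\le C_T/n+n\,\mathbb E\,h_{\eta^*}(A_t,\widehat Q_t).$$

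By Lemma 2, the regret is at most $TC_T/n+n(k+1)$. Take $n=\max\{1,\lceil\sqrt{TC_T/(k+1)}\rceil\}$.

**(c)** There are $n+1$ pigeons and $n$ holes, and $\mathcal O=[n]$. Hypothesis $(i,j)$ says that pigeon $i$ is in hole $j$. There are two kinds of action.

- A *query* names a pigeon and has reward zero.
- A *claim* states that two distinct named pigeons are both in a named hole. Its reward is zero if it contradicts the hypothesis, and one otherwise.

The verifier loss of $(i,j)$ is one when a query of $i$ receives an answer other than $j$, and zero in all other cases. Every action has a hypothesis whose loss is identically zero. So (1) requires only that the query of $i$ be answered by $j$.

*Refutation cost.* Given a reference, assign each pigeon a most likely answer. Two pigeons receive the same answer $j$. Query each of them four times, and then claim in every round that both are in $j$. Every other answer has probability at most $1/2$. So each hypothesis that contradicts the claim has received evidence at least $4(1-2^{-1/2})>1$. Hence $C_T\le8$.

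*Regret.* Draw a uniform surjection $x:[n+1]\to[n]$ and an independent uniform pigeon $I$. Let $\eta^*=(I,x_I)$. Answer a query of $i$ by $x_i$, and answer every claim by a fixed symbol. This is an exact environment, and the interaction is independent of $I$. Exactly one claim is true of $x$. Every other action has gap at least $1/(n+1)$ on average over $I$.

Put $m=\lfloor n/2\rfloor-2\ge n/4$ and fix a round $t$. Until both colliding pigeons have been queried, each new pigeon receives a uniformly random unused hole. We can therefore couple the run with a collision-free run that is independent of the colliding pair.

Let $S$ contain the pigeons in the first $m$ queries of the collision-free run. If that run makes a claim in round $t$ after at most $m$ queries, add the two pigeons it names. Whenever the real run makes the true claim in round $t$ after at most $m$ queries, the colliding pair lies in $S$. Since $|S|\le n/2$, this has probability at most $1/4$.

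If the agent makes more than $m$ queries with probability at least $1/2$, its regret is at least $m/2\ge n/8$. Otherwise it misses the true claim in each round with probability at least $1/4$, and its regret is at least $T/(4(n+1))\ge n/8$. ∎

## Appendix C. Proofs for the Examples

**Example 1.** The cell $\mathcal P_\eta(a)$ consists of the laws supported on the set $\mathcal A_\eta^*$ of optimal actions. Thus

$$h_\eta(a,Q)=1-\sqrt{Q(\mathcal A^*_\eta)}\ge\tfrac12\big(1-Q(\mathcal A^*_\eta)\big).$$

Let the planner draw $a_{t+1}\sim Q_t$, and write $h_t=h_\eta(a_t,Q_t)$. The conditional expected charge in round $t+1$ is at most $2h_t\mathbf 1\{\sum_{s\le t}h_s<1\}$. These terms sum to at most $2$, and the first round costs at most $1$.

**Example 2, informative guesses.** Use the always-blank reference and the uniform prior. Each guess gives evidence at most $\epsilon$ against each hypothesis. If a schedule has fewer than $\sqrt T$ guesses, every round is charged and costs at least $\epsilon$. Otherwise its first $\lceil\sqrt T\rceil$ guesses cost $1/2$ each. So $C_T\ge\sqrt T/2$, and Theorem 2(b) gives $M_T^0=\Omega(\sqrt T)$.

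At each guess the two laws have $D=\epsilon$, so any reference gives evidence at least $\epsilon/4$ against one of them. Let $t>8/\epsilon$. If some guess gives this much evidence against the opposite hypothesis, playing that guess makes the constrained value zero. Otherwise each guess gives it against its own hypothesis, and the uniform mixture of guesses makes both hypotheses infeasible. So $\mathrm{dec}^c(t)=0$. For $t\le8/\epsilon$, hedging gives $t\cdot\mathrm{dec}^c(t)\le8$.

**Example 2, informative hedge.** Hedging until the truth is named, and then guessing it, has regret at most $1$. Theorem 2(b) gives $C_T=O(1)$.

Put prior weight $2\epsilon$ on the second hypothesis, and take the mixture as the reference. Bounding $D$ by $\mathrm{TV}$, the evidence at any action is at most $2\epsilon^2$ against the first hypothesis and at most $\epsilon$ against the second. Every action has mean gap at least $\epsilon$. Hence $\mathrm{dec}^o(\gamma)\ge\epsilon-4\gamma\epsilon^2$, which is the stated bound.

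Now add the mixture, with its mean rewards, to the class. At $t=T/2$, both it and the first hypothesis are feasible for every $p$. Their gaps sum to at least $\epsilon$ at every action, so $t\cdot\mathrm{dec}^c(t)\ge\sqrt T/4$.

**Example 3.** Asking once and then playing the answer has regret $1$. For the lower bound, use the uniform prior and the reference that answers uniformly on $[n]$. Each question gives evidence $1-\sqrt{1-1/n}\le1/n$ against every hypothesis. A schedule with at least $n$ questions pays for the first $n$ of them. Any other schedule refutes nothing and pays at least $1/n$ in each of the $n^2$ rounds. Thus $C_T\ge n$.
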